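# A Linear Gap for Independent Arborescences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spanning arborescences with a common root are independent if, for every node, their paths from the root to that node are openly disjoint. Huck showed that a $k$-connected digraph need not contain $k$ of them. We prove that even the asymptotic version fails: for every $k\ge 3$ there is a $k$-connected digraph on at most $3k+1$ nodes that has at most $(17k+2)/18$ independent arborescences at a specified root. On the other hand, every rooted $k$-connected simple digraph on $n$ nodes has at least $\lfloor k^2/(40n\ln(4n/k))\rfloor$ of them. For a class of $k$-connected digraphs we show that $k$ independent arborescences exist precisely when an auxiliary digraph can be partitioned into paths of a given length. It follows that, with $k$ part of the input, the existence problem is NP-complete even for $k$-connected digraphs.

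## 1. INTRODUCTION

There are two basic facts about rooted $k$-edge-connected digraphs. A cheapest rooted $k$-edge-connected subgraph can be found in polynomial time, and every such digraph contains $k$ disjoint spanning arborescences. Frank and Tardos [7] used submodular flows to carry the first fact over to openly disjoint paths, and remarked that they had found no elementary reduction to the edge-disjoint case. This paper examines how much of the second fact carries over.

All digraphs are simple, although two opposite arcs are allowed. Let $D$ have a specified root $r$. We call $D$ *rooted $k$-connected* if there are $k$ distinct openly disjoint paths from $r$ to every other node. We call $D$ *$k$-connected* if it has more than $k$ nodes and stays strongly connected when fewer than $k$ nodes are deleted. By Menger's theorem, the second property implies the first for every root.

An *arborescence* is always spanning and directed away from $r$. A family of arborescences is *independent* if, for every $v\ne r$, their paths from $r$ to $v$ are distinct and openly disjoint. An arc lies in at most one member of an independent family.

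**THEOREM 1.1** (J. Edmonds [6]). *A digraph has $k$ arc-disjoint arborescences if and only if there are $k$ arc-disjoint paths from $r$ to every other node.*

Frank conjectured the node analogue, namely that every rooted $k$-connected digraph has $k$ independent arborescences. Whitty [14] proved it for $k=2$, and Huck [11] proved it for acyclic digraphs. It is false in general.

**THEOREM 1.2** (A. Huck [10]). *For every $k\ge3$ there is a $k$-connected digraph, with a root, that has no $k$ independent arborescences.*

This statement leaves room for $k-1$ independent arborescences, or at least $(1-o(1))k$, to exist in all cases. We know of no earlier result excluding either possibility. Our main theorem excludes both.

**THEOREM 1.3.** *For every $k\ge3$ there is a $k$-connected digraph on at most $3k+1$ nodes, with a root, in which every independent family of arborescences has at most*
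$$\frac{17k+2}{18}$$
*members. Apart from a set of node-disjoint directed triangles, the digraph is symmetric.*

For $k=3$ the digraph has ten nodes. In the other direction we have the following bound.

**THEOREM 1.4.** *Every rooted $k$-connected digraph on $n$ nodes has at least*
$$\left\lfloor \frac{k^2}{40\,n\ln(4n/k)}\right\rfloor$$
*independent arborescences.*

Fix $C\ge4$ and consider rooted $k$-connected digraphs on at most $Ck$ nodes. The two theorems show that, for large $k$, a positive fraction of the conjectured $k$ arborescences always exists, and a positive fraction can be lost.

One may hope to repair the conjecture by adding further conditions. The next result shows that, unless NP = co-NP, this cannot lead to a good characterization.

**THEOREM 1.5.** *Given an integer $k$, a $k$-connected digraph and a root, it is NP-complete to decide whether there are $k$ independent arborescences.*

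We derive Theorem 1.5 from an exact characterization for a class of digraphs (Theorem 3.1). In its simplest case, the additional condition is Tutte's condition for a perfect matching.

The corresponding conjecture for undirected graphs is due to Zehavi and Itai [15]. It holds for $k\le4$ [12, 3, 15, 4]. Censor-Hillel, Ghaffari and Kuhn [2] obtained it up to a polylogarithmic factor in $n$, and asymptotic versions for random and pseudorandom graphs appear in [9, 5]. Our results do not decide the undirected conjecture. Nor do they decide whether some connectivity $f(k)$, independent of $n$, forces $k$ independent arborescences. For background on digraphs, see [1].

## 2. THE CONSTRUCTION

Write $k=3t+e$, where $t\ge1$ and $e\in\{0,1,2\}$. Indices $j$ in this section are taken modulo 3. The nodes of the digraph $D_k$ are

- the root $r$;
- a set $S=S_0\cup S_1\cup S_2\cup S_*$ of $k$ *terminals*, where $|S_j|=t$ and $|S_*|=e$;
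- three sets $V_j=\{v_j^1,\dots,v_j^{2t}\}$.

Join the following pairs by arcs in both directions: any two nodes of $S+r$; any two nodes of the same $V_j$; and any node of $S_j\cup S_*$ with any node of $V_j$. Finally, add the $2t$ directed *triangles*
$$v_0^i\to v_1^i\to v_2^i\to v_0^i\qquad(1\le i\le 2t).$$
The number of nodes is $1+k+6t\le 3k+1$.

*Proof of Theorem 1.3.*

**CLAIM 1.** *$D_k$ is $k$-connected.*

*Proof.* Let $v\in V_j$. We exhibit $k$ paths from $S$ to $v$ that are disjoint except at $v$.

- Each terminal in $S_j\cup S_*$ uses its arc to $v$.
- The $t$ terminals in $S_{j-1}$ use the paths $v_{j-1}^i,v_j^i$ for $1\le i\le t$.
- The $t$ terminals in $S_{j-2}$ use the paths $v_{j-2}^i,v_{j-1}^i,v_j^i$ for $t<i\le2t$.

In the last two cases we append the arc $v_j^iv$ unless $v_j^i=v$.

Reversing all arcs and replacing $j$ by $-j$ gives $D_k$ again. Hence there are also $k$ paths from $v$ to $S$ that are disjoint except at $v$. Let $X$ be a set of fewer than $k$ nodes. In $D_k-X$, every node can reach $(S+r)-X$ and can be reached from it, and this set induces a complete digraph. So $D_k-X$ is strongly connected. ∎

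Consider an independent family of $h$ arborescences. Call the $i$th triangle *$j$-straight* if some member of the family contains both of the arcs
$$v_{j-2}^iv_{j-1}^i\quad\text{and}\quad v_{j-1}^iv_j^i.$$

**CLAIM 2.** *For each $j$, at least $2(h-e)-5t$ triangles are $j$-straight.*

*Proof.* Fix $v\in V_j$ and consider the $h$ paths from $r$ to $v$. Each contains a terminal, and their last terminals are distinct. Let $a$ of these last terminals lie in $S_{j-1}$, and let $b$ lie in $S_{j-2}$. Then
$$a+b\ge h-e-t,\qquad b\ge h-e-2t. \tag{2.1}$$

By the *tail* of a path we mean the part after its last terminal. Tails lie in $V_0\cup V_1\cup V_2$, where the only arcs between different sets are the triangle arcs. The $a$ tails of the first kind start in $V_{j-1}$. The $b$ tails of the second kind start in $V_{j-2}$, so they must pass through $V_{j-1}$ to reach $v$.

Let $\sigma$ be the number of tails of the second kind that have exactly one node in $V_{j-1}$. The tails are disjoint within $V_{j-1}$, so
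$$a+\sigma+2(b-\sigma)\le |V_{j-1}|=2t.$$
By (2.1),
$$\sigma\ge (a+b)+b-2t\ge 2(h-e)-5t.$$
A tail counted by $\sigma$ enters and leaves its node $v_{j-1}^i$ by triangle arcs. Thus the $i$th triangle is $j$-straight. Different tails give different triangles. ∎

**CLAIM 3.** *No triangle is $j$-straight for two values of $j$.*

*Proof.* Two different pairs of arcs of a triangle have an arc in common, and together they cover the triangle. The common arc lies in only one member of the family. That member would therefore contain a directed cycle, which is impossible. ∎

There are $2t$ triangles, so Claims 2 and 3 give $3\,(2(h-e)-5t)\le 2t$. Consequently
$$h\le e+\frac{17t}{6}=\frac{17k+e}{18}\le\frac{17k+2}{18}.\qquad ∎$$

**REMARK.** Some authors allow several independent arborescences to share an arc leaving the root. The proof uses only the open disjointness of paths ending in $V_0\cup V_1\cup V_2$, so the bound holds under that definition as well.

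## 3. THE MODEL

We now replace the triangles by a more general digraph, and determine exactly when no arborescence is lost.

Let $\ell\ge3$ and $t\ge1$, and take indices modulo $\ell$. An *$(\ell,t)$-ring* is a digraph $L$ whose node set $V$ is partitioned into classes $V_0,\dots,V_{\ell-1}$, each of size $(\ell-1)t$, such that

- every arc goes from some $V_j$ to $V_{j+1}$;
- for each $j$, the arcs from $V_j$ to $V_{j+1}$ include a perfect matching $M_j$.

Put $k=\ell t$. The digraph $D(L)$ has a root $r$, a set $S=S_0\cup\dots\cup S_{\ell-1}$ of terminals with $|S_j|=t$, the nodes of $V$, and a copy $u'$ of every $u\in V$. Write
$$V_j'=\{u':u\in V_j\},\qquad B_j=V_{j-1}'\cup V_j.$$
The arcs of $D(L)$ are:

(a) $uu'$ for every $u\in V$, and $u'v$ for every arc $uv$ of $L$;

(b) all arcs within each $V_j$ and within each $V_j'$;

(c) all arcs from $S_j$ to $B_j$, for every $j$;

(d) all arcs whose head is in $S+r$.

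An arc entering $B_j$ either starts in $S_j$ or is one of the $(\ell-1)t$ arcs $uu'$ with $u\in V_{j-1}$.

**THEOREM 3.1.** *For every $(\ell,t)$-ring $L$, the digraph $D(L)$ is $k$-connected, where $k=\ell t$. It has $k$ independent arborescences rooted at $r$ if and only if $V$ can be partitioned into directed paths of $L$ having $\ell-1$ nodes each.*

*Proof.* *Connectivity.* Let $x\in B_j$. The matchings give $(\ell-1)t$ disjoint paths running through
$$V_{j+1},V_{j+1}',V_{j+2},\dots,V_{j-1},V_{j-1}',V_j.$$
Allot $t$ of these paths to each $i\ne j$. Shorten the paths allotted to $i$ so that they start in $V_i$, and prefix them with distinct terminals of $S_i$. Stop every path in the set $V_{j-1}'$ or $V_j$ that contains $x$, and append an arc to $x$ if necessary.

Together with the arcs from $S_j$ to $x$, this gives $k$ paths from $S$ to $x$ that are disjoint except at $x$. By (d), it follows that $D(L)$ stays strongly connected after the deletion of fewer than $k$ nodes.

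*Necessity.* Suppose that there are $k$ independent arborescences. For $x\in B_j$, the $k$ paths from $r$ to $x$ pass through distinct terminals. Since $|S|=k$, each path contains exactly one terminal. The $(\ell-1)t$ paths whose terminals are outside $S_j$ have to enter $B_j$, and therefore
$$\text{these paths use the arcs } uu'\ (u\in V_{j-1}),\ \text{one arc each.} \tag{3.1}$$

In particular, for every $v\in V$ the arc $vv'$ lies in exactly one of the arborescences. Let $P(v)$ be the path from $r$ to $v$ in that arborescence, and let $s(v)$ be its terminal. Applying (3.1) to a node of $V_j'$, we obtain two facts:
$$P(v)\text{ meets }V_j\text{ only in }v\qquad(v\in V_j), \tag{3.2}$$
$$v\mapsto s(v)\text{ is a bijection from }V_j\text{ to }S-S_{j+1}. \tag{3.3}$$

**CLAIM.** *If $v\in V_j$ and $s(v)\notin S_j$, then $L$ has an arc $uv$ with $s(u)=s(v)$.*

*Proof.* Apply (3.1) with $x=v$. The $(\ell-1)t$ paths in question include $P(v)$. They are disjoint within $V_{j-1}'$ and each meets this set, so each meets it exactly once. Let $uu'$ be the arc of (3.1) on $P(v)$. Then $u'$ is the only node of $P(v)$ in $V_{j-1}'$.

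The predecessor of $v$ on $P(v)$ is not in $V_j$, by (3.2). It is not in $S_j$, because $s(v)$ is the only terminal on $P(v)$. Hence it is $u'$, and $uv$ is an arc of $L$. Since $P(v)$ contains $uu'$, the path $P(u)$ is an initial part of $P(v)$. So $s(u)=s(v)$. ∎

Let $s\in S_i$. By (3.3), the set $\{v:s(v)=s\}$ consists of one node from each of $V_i,\dots,V_{i+\ell-2}$. By the claim, these nodes form a directed path of $L$. These paths partition $V$.

*Sufficiency.* Suppose that such a partition is given. It has $\ell t$ paths. A path misses $V_{j-1}$ exactly when it starts in $V_j$. As $|V_{j-1}|=(\ell-1)t$, exactly $t$ paths start in $V_j$. Label them $Q_s$ $(s\in S_j)$.

For each terminal $s$ we define an arborescence $T_s$ by specifying parents. The parent of $s$ is $r$, and the parent of every other terminal is $s$. If $s\in S_j$, every node of $B_j$ has parent $s$. If $s\notin S_j$, let $u$ be the node of $Q_s$ in $V_{j-1}$, and let $w$ be its partner in $M_{j-1}$. Assign parents in $B_j$ as follows.

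- The parent of $u'$ is $u$. Every other node of $V_{j-1}'$ has parent $u'$.
- The node $w$ has parent $u'$, and so does the successor of $u$ on $Q_s$, if there is one. Every other node of $V_j$ has parent $w$.

Thus $T_s$ contains the path that starts with $r,s$ and then follows $Q_s$, with each arc $uv$ replaced by $u,u',v$.

Let $x\in B_j$. For $s\in S_j$, the path to $x$ in $T_s$ is $r,s,x$. For $s\notin S_j$, it follows $Q_s$ as far as $u\in V_{j-1}$ without meeting $B_j$, and its remaining inner nodes are among $u'$ and $w$. The paths $Q_s$ are disjoint, and different terminals $s$ give different nodes $u'$ and different nodes $w$. So the $k$ paths to $x$ are distinct and openly disjoint. The same is clear for the paths to a terminal. ∎

## 4. APPLICATIONS OF THE MODEL

For $\ell=3$, the partitions in Theorem 3.1 are the perfect matchings of the underlying graph of $L$. Tutte's theorem [13] therefore gives the following.

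**COROLLARY 4.1.** *Let $L$ be a $(3,t)$-ring with underlying undirected graph $G$. The $3t$-connected digraph $D(L)$ has $3t$ independent arborescences if and only if $G-Y$ has at most $|Y|$ components of odd order for every $Y\subseteq V$.*

The case $\ell=4$ is already intractable.

*Proof of Theorem 1.5.* The problem is clearly in NP. We reduce from exact cover by 3-sets, which is NP-complete [8]. An instance is a set $E$, with $|E|$ divisible by 3, and a family $\mathcal T$ of three-element subsets of $E$. The question is whether some members of $\mathcal T$ partition $E$.

Construct a digraph $L$ from the following disjoint directed cycles, whose nodes are numbered consecutively from 0.

- For each $T\in\mathcal T$, take a cycle $C_T$ of length 24. Its *ports* are the nodes $0,8,16$. Put its node $p$ in the class $V_{p\bmod4}$.
- For each $x\in E$, contained in $d_x$ members of $\mathcal T$, take a cycle $C_x$ of length $12d_x+4$. Its ports are the nodes $12i$ for $0\le i<d_x$. Put its node $p$ in the class $V_{(p+1)\bmod4}$.

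Whenever $x\in T$, add an arc, called a *link*, from a port of $C_T$ to a port of $C_x$. Do this so that every port is on exactly one link.

All links go from $V_0$ to $V_1$, and the cycles supply the matchings $M_j$. The number of nodes is $N=60|\mathcal T|+4|E|$, which is divisible by 12. Hence $L$ is a $(4,N/12)$-ring. By Theorem 3.1, it suffices to show that $L$ has a partition into three-node directed paths if and only if the instance has an exact cover.

Suppose that such a partition is given. Call a link, and its two ports, *used* if the link lies on one of the paths. No path contains two links. A path containing a link has $a$ nodes in some $C_T$ and $3-a$ nodes in some $C_x$, where $a\in\{1,2\}$.

Consider $C_x$. Its length is $1$ modulo 3, so at least one of its ports is used. The cycle arc entering a used port lies on none of the paths. Deleting these arcs cuts $C_x$ into segments. Each segment consists of the $3-a$ nodes of one linked path, followed by complete three-node paths. Its number of nodes is therefore not divisible by 3. If two or more ports were used, the number of nodes in some segment would be divisible by 12. So exactly one port of $C_x$ is used, and $3-a\equiv1\pmod3$. Thus $a=2$ for every used link.

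Now consider a cycle $C_T$ with a used port, and delete the cycle arcs leaving its used ports. Every resulting segment has $8$, $16$ or $24$ nodes. This number must be $2$ modulo 3, so it is 8. Hence all three ports of $C_T$ are used. The triples with used ports therefore form an exact cover.

Conversely, suppose that an exact cover is given. For each link of a chosen triple $T$, take the path consisting of that link and the cycle arc entering its port in $C_T$. What remains of $C_T$ is three paths of six nodes each. What remains of $C_x$ is a path of $12d_x+3$ nodes. The cycles of the other triples are untouched and have 24 nodes. All these pieces split into three-node paths. ∎

## 5. FINDING INDEPENDENT ARBORESCENCES

Let $D$ be a rooted $k$-connected digraph on $n$ nodes. Put
$$\mu=n/k,\qquad \lambda=\ln(4\mu),\qquad h=\left\lfloor\frac{k}{40\mu\lambda}\right\rfloor.$$
Then $\mu,\lambda\ge1$, and $h$ is the bound in Theorem 1.4. We may assume $h\ge1$, and hence $k\ge40$.

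A node is *dominated* by a set $Z$ if it has an in-neighbor in $Z$. Call a set $Z$ not containing $r$ a *trunk* if every node of $Z$ is reachable from $r$ within $Z+r$, and at most $k/4$ nodes other than $r$ are not dominated by $Z$.

Disjoint connected dominating sets are the source of independent trees in [2]. We allow a few undominated nodes and reach them in two steps. A similar use of small disjoint trees appears in [5].

**LEMMA 5.1.** *If $r\notin X$ and $|X|\le k/4$, there is a trunk that is disjoint from $X$ and has at most $10\mu\lambda$ nodes.*

*Proof.* Every node other than $r$ has at least $k-1-k/4\ge k/2$ in-neighbors outside $X+r$. So, given any set of non-root nodes, some node outside $X+r$ dominates at least a fraction $1/(2\mu)$ of it. Let $q=\lceil2\mu\lambda\rceil$. Choosing greedily, we obtain a set $A$, disjoint from $X+r$, with $|A|\le q$, such that the set $U$ of non-root nodes not dominated by $A$ satisfies
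$$|U|\le n\exp\bigl(-q/(2\mu)\bigr)\le k/4.$$

We maintain a set $Z\supseteq A$, disjoint from $X+r$, and a branching of $D$ on $Z+r$ in which $r$ is one of the roots. Initially $Z=A$ and the branching has no arcs. Suppose that there are $p\ge1$ roots besides $r$. We show how to reduce $p$ by one while adding at most $1+2\mu/p$ nodes to $Z$.

Assign each node of $Z+r$ to its own tree of the branching. For each node outside $Z\cup U\cup\{r\}$, choose an in-neighbor in $A$, and assign the node to the tree of that in-neighbor. There is a tree, with root $c\ne r$, whose set $W$ of assigned nodes has size at most $n/p$.

Among $k$ openly disjoint paths from $r$ to $c$, at least $k/2$ avoid $X\cup(U-Z)$. On each of these, take the segment from the last node outside $W$ to $c$. The interiors of these segments are disjoint subsets of $W$. So one segment has at most $2\mu/p$ inner nodes. Let $x$ be its first node. Then $x$ is assigned to a tree other than that of $c$.

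Add the non-root nodes of this segment to $Z$. If $x$ is new, attach it to its chosen in-neighbor in $A$. For every later node of the segment, make its predecessor on the segment its parent. Every node of the old tree of $c$ now descends from $x$, and $x$ lies in another tree. We thus have a branching with one root fewer.

When $p=0$, the set $Z$ is a trunk. Since $q\le3\mu\lambda$ and $1+\ln q\le\ln(3\mu)+(1+\ln\lambda)\le2\lambda$, we get
$$|Z|\le q+\sum_{p=1}^{q}\Bigl(1+\frac{2\mu}{p}\Bigr)\le 2q+2\mu(1+\ln q)\le10\mu\lambda.\qquad ∎$$

*Proof of Theorem 1.4.* Since $10h\mu\lambda\le k/4$, repeated use of Lemma 5.1 gives disjoint trunks $Z_1,\dots,Z_h$ whose union $Y$ has at most $k/4$ nodes.

To construct $T_i$, start with a tree on $Z_i+r$ directed away from $r$. Give every other node dominated by $Z_i$ a parent in $Z_i$. For each remaining node $v$, choose as its parent an in-neighbor $w_i(v)$ that lies outside $Y+r$ and is dominated by $Z_i$. The number of candidates is at least
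$$k-1-k/4-k/4\ge h.$$
For fixed $v$ we can therefore choose the nodes $w_i(v)$ to be distinct.

The inner nodes of the path from $r$ to $v$ in $T_i$ lie in $Z_i$, except possibly for $w_i(v)$. Hence these paths are openly disjoint. They are distinct, because an arc $rv$ can occur in $T_i$ only when $v\in Z_i$. ∎
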